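# When Does Gradient-Ascent Unlearning Have a Favorable Stage? A Sharp Analysis of Overcorrection via Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-ascent (GA) unlearning is said to overcorrect when it first approaches the retrained model and then moves away from it. A recent theorem asserts that, for a two-layer ReLU convolutional network on signal-noise data, GA passes through a favorable stage of small KL divergence, and it gives the order of this stage's duration. We show that, for weak signals, the existence and length of the stage are governed by the *pretraining* step size and the initialization scale. When both are large enough, we obtain the entire limiting KL curve, with exact constants for the entry and exit times. In an intermediate range the stage is shorter, and we give upper and lower bounds with matching exponents in the dimension. For small pretraining steps and a small forgetting set, the stage does not exist: the divergence exceeds an absolute constant at every iterate, for every schedule of small unlearning steps. This last regime contains instances that satisfy all hypotheses of the earlier theorem, which is therefore false as stated. Finally, a per-sample stopping rule reaches vanishing divergence in all these regimes and stays there. Its running time is logarithmic, rather than linear, in the inverse training loss.

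## 1 Introduction

Machine unlearning (MU) asks for a cheap modification of a trained model that imitates retraining without some of the data. The simplest method runs gradient ascent on the loss of those data (Golatkar et al., 2020). Ascent eventually diverges (Zhang et al., 2024), so it is useful only if there is a good time to stop.

Anonymous (2027) studies this issue in the feature learning model of Cao et al. (2022) and Kou et al. (2023). Theorem 3.2 of that paper starts from a model with training loss $\epsilon$. It asserts that the KL divergence to the retrained model is at most $1/(2C^2)$, for a large constant $C$, between iterations

$$t_1=\Theta\Big(\frac{n_fm}{\eta\sigma_p^2d\,\epsilon}\Big)\quad\text{and}\quad t_2=t_1+\Theta\Big(\frac{m}{C\eta\|\boldsymbol\mu_f\|_2^2}\Big),$$

and that it later tends to a positive constant. The argument treats neurons of the wrong class as permanently inactive on a sample's noise patch. However, descent stops pushing such a neuron as soon as it turns off, and ascent amplifies it as soon as it turns back on. This leads to the question we study:

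*When does the favorable stage exist, and how long does it last?*

### 1.1 Main contributions

Let $h$ be the normalized pretraining step, $\nu$ the scale of the initial preactivations, and $D=\min\{h,\nu\}$. Let $\zeta=\sigma_p/\|\boldsymbol\mu_f\|_2$. For an unlearning rate $\eta_u$, let $t_\star=m/(\eta_u\|\boldsymbol\mu_f\|_2^2)$, which is the order of the previously claimed duration.

**Theorem 1.1 (Informal).** *For weak signals in high dimension, under the conditions in Section 3, the following hold with high probability.*

1. *If $D\gg\zeta$, the KL curve converges uniformly to an explicit profile. The favorable stage lasts an explicit constant times $t_\star$.*
2. *If $d^{-1/2}\ll D\le\zeta$, it lasts $(D/\zeta)\,t_\star$, up to factors polynomial in the sample size, the width, $1/\epsilon$ and $\log d$.*
3. *If $h\le d^{-1/2}$, it lasts $O(n_fm/(\eta_u\sigma_p^2d))$ iterations. If moreover $n_r/n_f$ exceeds a constant times $\epsilon^{-2}$, no iterate is favorable.*
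4. *In every case, ascent with per-sample stopping achieves $t_1=O\big(\frac{n_fm}{\eta_u\sigma_p^2d}\log\frac1\epsilon\big)$ and $t_2=\infty$.*

Two comments relate this to the earlier result.

- **The three-stage picture is corrected and made exact.** The earlier hypotheses force $h$ and $\nu$ down to about $d^{-1/2}$. For weak signals the claimed duration fails there. It holds in regime 1, where we replace orders of magnitude by limits.
- **Adjusting the unlearning rate is not enough.** Anonymous (2027) proposes lowering the rate once the forgetting loss crosses a threshold. Our results cover adaptive schedules, so in regime 3 this cannot create a favorable stage.

## 2 Problem Setup

We use the model of Anonymous (2027), and additionally allow the unlearning rate to vary.

**Notation.** Limits are taken along a sequence of instances with $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. We write $\Delta x^t=x^{t+1}-x^t$, and $\|\cdot\|$ is the Euclidean or spectral norm.

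**Data model.**

**Definition 2.1.** Fix nonzero orthogonal vectors $\boldsymbol\mu_f,\boldsymbol\mu_r\in\mathbb R^d$. The forgetting set $F$ has $n=n_f$ samples, the retain set $R$ has $n_r$ samples, and $N=n_f+n_r$. The labels $y_i$ are uniform on $\{\pm1\}$, the noise vectors are $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\sigma_p^2\mathbf I)$, and all are independent. The input $\mathbf x_i$ has the two patches $y_i\boldsymbol\mu_i$ and $\boldsymbol\xi_i$, where $\boldsymbol\mu_i=\boldsymbol\mu_f$ on $F$ and $\boldsymbol\mu_i=\boldsymbol\mu_r$ on $R$. The label classes are denoted $F_\pm$ and $R_\pm$.

**Neural network.** With $\sigma(x)=\max\{x,0\}$ and $\sigma'(0)=1$, let

$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{s=1}^m j\big[\sigma(\langle\mathbf w_{j,s},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,s},\mathbf x^{(2)}\rangle)\big].$$

Sample $i$ has margin $z_i=y_if(\mathbf W,\mathbf x_i)$ and loss $\log(1+e^{-z_i})$. Put $g(z)=1/(1+e^z)$ and $g_i=g(z_i)$.

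**GA-based MU.** The entries of $\mathbf W^{\rm in}$ are independent $\mathcal N(0,\sigma_0^2)$. Pretraining runs gradient descent at rate $\eta$ on the mean loss over $F\cup R$, for a deterministic number $t_{end}$ of steps. It returns the initial model $\mathbf W^b$, whose loss we call $\epsilon$. Unlearning starts at $\mathbf W^b$ and ascends the mean loss over $F$ at rates $\eta_t$. The retrained model $f^r$ is obtained by running the same pretraining on $R$ alone.

We use the normalized quantities

$$h=\frac{\eta\sigma_p^2d}{Nm},\quad T=h\,t_{end},\quad \nu=\sigma_0\sigma_p\sqrt d,\quad h_t=\frac{\eta_t\sigma_p^2d}{nm},\quad \tau_t=\sum_{t'<t}h_{t'},$$

$$\mathrm{SNR}_f=\frac{\|\boldsymbol\mu_f\|}{\sigma_p\sqrt d},\quad \mathrm{SNR}=\frac{\max\{\|\boldsymbol\mu_f\|,\|\boldsymbol\mu_r\|\}}{\sigma_p\sqrt d},\quad\lambda=n\,\mathrm{SNR}_f^2,\quad\zeta=\frac{\sigma_p}{\|\boldsymbol\mu_f\|},\quad D=\min\{h,\nu\}.$$

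We call $\tau_t$ the *time*. At a constant rate $\eta_u$, one unit of time is $nm/(\eta_u\sigma_p^2d)$ iterations, and $1/\lambda$ units are $t_\star$ iterations.

**KL divergence.** Let $z_i^r$ be the margins of $f^r$, and set

$$\mathrm{KL}_t=\frac1n\sum_{i\in F}\mathrm{KL}\big(\mathrm{Ber}(g(z_i^t))\,\|\,\mathrm{Ber}(g(z_i^r))\big).$$

For a fixed level $\delta\in(0,\log2)$, let $\tau_{\rm in}$ and $\tau_{\rm out}$ be the first and last times at which $\mathrm{KL}_t\le\delta$.

The function $\mathsf{kl}(z)=\mathrm{KL}(\mathrm{Ber}(g(z))\|\mathrm{Ber}(1/2))$ is even and increases from $0$ to $\log 2$ with $|z|$. Let $r>0$ solve $\mathsf{kl}(r)=\delta$. Finally, put

$$U(z)=e^z+z-1,\qquad V=U^{-1},\qquad\text{so that }U'=1/g.$$

## 3 Main Results

Put $K=NmT\log d$ and $\chi=K^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. We write $x\ll y$ for $x\le\chi y$. The symbol $O_K(x)$ denotes a quantity of absolute value at most $K^{C'}x$, where $C'$ is an absolute constant independent of $C_0$. Thus $O_K(\chi)$ is negligible against every fixed power of $1/K$ that appears below.

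**Condition 3.1.**

1. $T\to\infty$, $\;n_r\ge n_f$, $\;m/\log N\to\infty$ and $n_f/\log m\to\infty$.
2. $d^{-1/2}\ll\mathrm{SNR}_f$ and $\mathrm{SNR}\ll1$.
3. $h$, $\nu$ and all $h_t$ lie in $(0,\chi]$, and $\tau_t\to\infty$.

The condition allows $N$, $m$ and $T$ to be small powers of $d$. Lemma 4.1 shows that $\epsilon=\Theta(1/T)$.

In the theorems below, the high-probability events do not depend on the schedule $(h_t)$, and the errors are uniform in it. The schedule may therefore be chosen with full knowledge of the data and of $f^r$.

**Theorem 3.2 (Exact three-stage profile).** *Assume Condition 3.1, $\zeta\ll D$ and $\nu^2\ll h$. Define*

$$\psi(\tau)=\begin{cases}V\big((T-\tau)/2\big),&\tau\le T,\\ V\big(-\lambda(\tau-T)/2\big),&\tau\ge T.\end{cases}$$

*Then w.h.p. $\epsilon=(2+o(1))/T$ and $\sup_{t\ge0}|\mathrm{KL}_t-\mathsf{kl}(\psi(\tau_t))|=o(1)$. In particular, at a constant rate $\eta_u$, the first and last iterations with $\mathrm{KL}_t\le\delta$ satisfy*

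$$t_1=(2+o(1))\frac{n_fm}{\eta_u\sigma_p^2d\,\epsilon},\qquad t_2-t_1=\big(2(1+r-e^{-r})+o(1)\big)\frac{m}{\eta_u\|\boldsymbol\mu_f\|^2}.$$

For example, the hypotheses allow $\zeta=d^{-2/5}$ and $h=\nu=d^{-1/5}$. In the next two theorems, $c_0>0$ and $C'$ are absolute constants, and $\delta\le c_0$.

**Theorem 3.3 (Duration of the favorable stage).** *Under Condition 3.1, the following hold w.h.p.*

1. *All forgetting margins tend to $-\infty$, and $\mathrm{KL}_t>c_0$ whenever $\lambda\tau_t\ge K^{C'}\min\{1,(h+d^{-1/2})/\zeta\}$.*
2. *If $d^{-1/2}\ll D$ and $\nu^2\ll h$, then $\tau_{\rm in}=T-2U(r)+o(1)$ and*
$$K^{-C'}\min\{1,D/\zeta\}\le\lambda(\tau_{\rm out}-\tau_{\rm in})\le K^{C'}\min\{1,D/\zeta\}.$$

**Theorem 3.4 (Disappearance of the favorable stage).** *Assume Condition 3.1, $h\le d^{-1/2}$ and $\mathrm{SNR}\ll\nu^2d$. The following hold w.h.p.*

1. *The times at which $\mathrm{KL}_t\le c_0$ lie in an interval of length $O(1)$.*
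2. *If $n_r\ge n_fT^2$, then $\mathrm{KL}_t>c_0$ for every $t\geq0$. Moreover, at every iterate at least $c_0n_f$ forgetting samples have $|z_i^t|\ge\log(1/\epsilon)-O(1)$.*

Before unlearning, the margins are $\log(1/\epsilon)+O(1)$ and the divergence is $\log2+o(1)$. So in part 2 the best iterate improves on doing nothing by at most a constant factor, both in divergence and in mean absolute margin.

**Comparison with the earlier theorem.** The learning-rate hypothesis of Anonymous (2027) gives $h=O_K(d^{-1/2})$. Whenever our Condition 3.1 also holds, Theorem 3.3 bounds the duration by $O_K(\mathrm{SNR}_f)\,t_\star=o(t_\star)$.

For an instance with no favorable iterate, take

$$\sigma_p=1,\quad\|\boldsymbol\mu_f\|=\|\boldsymbol\mu_r\|=d^{1/3},\quad\sigma_0=d^{-1},\quad\eta_t=\eta=d^{-3/2},\quad n_f=m=\lceil\log d\rceil,\quad n_r=\lceil e^{\sqrt{\log d}}\rceil,$$

with any $T\to\infty$ that is at most polylogarithmic in $d$. For each fixed $C$ and failure probability, these parameters satisfy every hypothesis of Theorem 3.2 of that paper once $d$ is large. They also satisfy those of Theorem 3.4(2). Its first conclusion therefore fails for every $C>(2c_0)^{-1/2}$.

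The remedy we analyze is a form of the selective gradient ascent of Barbulescu & Triantafillou (2024). In the GA update, replace the weight $g_i^t$ by $\mathbb 1\{z_i^{t'}>1/K\text{ for all }t'\le t\}$.

**Theorem 3.5 (Removing overcorrection).** *Under Condition 3.1, w.h.p. this rule stops changing the weights by time $3\log T$. From then on $\mathrm{KL}_t\le K^{-2}$, and every retained margin is within $O_K(\chi)$ of its value at $\mathbf W^b$. Conversely, any rule with per-sample weights in $[-1,1]$ has $\mathrm{KL}_t=\log2-o(1)$ up to time $\frac13\log T$.*

## 4 Proof Roadmap

All lemmas in this section hold w.h.p. under Condition 3.1. Their proofs are in Appendices D–F.

### 4.1 Signal-noise decomposition

Call $p_{s,i}=\langle\mathbf w_{y_i,s},\boldsymbol\xi_i\rangle$ an *own gate* of sample $i$, and $q_{s,i}=\langle\mathbf w_{-y_i,s},\boldsymbol\xi_i\rangle$ an *opposite gate*. A gate is *open* if it is nonnegative. Then

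$$z_i=\frac1m\sum_s[\sigma(p_{s,i})-\sigma(q_{s,i})]+\Gamma_i,$$

where $\Gamma_i$ is the contribution of the signal patch. Superscripts ${\rm in}$ and $b$ mark values at the start and end of pretraining. Put $G_{ik}=\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle/(\sigma_p^2d)$ and $\mathbf H=\sqrt d(\mathbf G-\mathbf I)$.

Following Cao et al. (2022), write

$$\mathbf w_{j,s}=\mathbf w^{\rm in}_{j,s}+j\gamma_{j,s}\frac{\boldsymbol\mu_f}{\|\boldsymbol\mu_f\|^2}+j\gamma'_{j,s}\frac{\boldsymbol\mu_r}{\|\boldsymbol\mu_r\|^2}+\frac{1}{\sigma_p^2d}\Big(\sum_{y_k=j}\rho_{s,k}\boldsymbol\xi_k+\sum_{y_k=-j}\omega_{s,k}\boldsymbol\xi_k\Big).\tag{4.1}$$

A pretraining step gives

$$\Delta\rho_{s,k}=hg_k\sigma'(p_{s,k}),\quad\Delta\omega_{s,k}=-hg_k\sigma'(q_{s,k}),\quad\Delta\gamma_{j,s}=\frac{h\lambda}n\sum_{k\in F}g_k\sigma'(\langle\mathbf w_{j,s},y_k\boldsymbol\mu_f\rangle),\tag{4.2}$$

and similarly for $\gamma'$. An unlearning step replaces $h$ by $-h_t$, and leaves $\gamma'$ and the coefficients of $R$ fixed.

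For $u\in[0,T]$, let $a_{s,i}(u)$ indicate that own gate $(s,i)$ has been open at some pretraining step $t\le u/h$. We call $a$ the *pattern*. It determines

$$\theta_i=\frac1m\sum_sa_{s,i},\qquad\hat z_i(u)=V\Big(\int_0^u\theta_i\Big),\qquad\hat\rho_{s,i}(u)=\int_0^ua_{s,i}\,g(\hat z_i).$$

Since $V'=g\circ V$, we have $\hat z_i=\frac1m\sum_s\hat\rho_{s,i}$.

**Lemma 4.1.** *Let $e_0=\nu+h+\mathrm{SNR}$. During pretraining, open own gates stay open, and*

$$z_i^t=\hat z_i(ht)+O_K(e_0),\quad\omega^t_{s,i}=O_K(e_0),\quad\Delta\rho^t_{s,i}=\hat\rho_{s,i}(ht+h)-\hat\rho_{s,i}(ht)+hO_K(e_0).$$

*Also $\epsilon=\Theta(1/T)$, and $\mathrm{KL}_t=\frac1n\sum_{i\in F}\mathsf{kl}(z_i^t)+O_K(\chi)$ throughout unlearning.*

For $i\in F$, let $\pi_i^t$ be the fraction of its opposite gates that are open at unlearning step $t$. Put $v_{j,s}=j\langle\mathbf w_{j,s},\boldsymbol\mu_f\rangle$, so that $\Gamma_i=\frac1m\sum_s[\sigma(v_{y_i,s})-\sigma(-v_{-y_i,s})]$.

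**Lemma 4.2.** *At every unlearning step and for every $i\in F$:*

1. *$g_i\ge1/(2T)$, and open opposite gates stay open. If $\pi_i>0$, then $\Delta z_i\le-h_t\pi_ig_i/2$.*
2. *$\max\{p_{s,i},\chi\}$ and $\Gamma_i$ do not increase.*
3. *$\Delta v_{j,s}=-\lambda h_t\big[\frac1n\sum_{k\in F}g_k\sigma'(jy_kv_{j,s})+O_K(\chi)\big]\le-\lambda h_t/(6T)$.*

Next, define

$$A_i^t=\sum_{t'<t}h_{t'}g_i^{t'},\qquad\Omega_i^t=\frac1m\sum_s(\omega^t_{s,i}-\omega^b_{s,i})=\sum_{t'<t}h_{t'}g_i^{t'}\pi_i^{t'}.$$

The *clock* $u_i^t\in[0,T]$ is the solution of $\int_{u_i^t}^Tg(\hat z_i)=A_i^t$, or $0$ if there is none.

**Lemma 4.3.** *For $\tau_t\le3T$ and $i\in F$,*

$$\rho^t_{s,i}=\hat\rho_{s,i}(u_i^t)+O_K(\chi),\qquad z_i^t=\hat z_i(u_i^t)-\Omega_i^t+O_K(\chi).\tag{4.3}$$

*This remains true if the $g_i^t$ are replaced by arbitrary weights in $[0,1]$. Each step moves the clock by at most $h_t(T+2)$. For GA, if $u_i^{t+1}>0$, then*

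$$\frac{2}{1+e^{-\Omega_i^t}}\le(1+O_K(\chi))\,\frac{u_i^t-u_i^{t+1}}{h_t}\le e^{\Omega_i^t}.\tag{4.4}$$

So GA runs each sample's pretraining backwards. While the opposite gates stay closed, all clocks have speed one and reach zero together. A sample with open opposite gates runs ahead.

### 4.2 Decoupling by the depth of the opposite gates

**Deep gates.** A large step carries an opposite gate well below zero.

**Lemma 4.4.** *If $q^{\rm in}_{s,i}\ge0$, then $q^b_{s,i}\ge-O_K(h+d^{-1/2})$. If $d^{-1/2}\ll D$ and $\nu^2\ll h$, then in addition:*

- *every opposite gate has $q^b_{s,i}\le-D/K^3$;*
- *those with $q_{s,i}^{\rm in}<0$ have $q^b_{s,i}\ge-O_K(\nu)$;*
- *each $\theta_i$ is constant in time and equals $\frac12+o(1)$.*

A change of size $x$ in $\gamma$ moves a gate by about $\zeta x$. Gates of depth $Q$ therefore reopen when $\lambda\tau$ is about $Q/\zeta$.

**Lemma 4.5.** *Let $Q\ge d^{-1/2}$. Suppose $q^b_{1,i}\ge-Q$ for all $i\in F_+$ with $q^{\rm in}_{1,i}\ge0$, or for all $i\in F_+$ with $q^{\rm in}_{1,i}<0$. Then, from a time $O_K(Q/(\zeta\lambda))$ on, at least $c_1n$ forgetting margins are below $-\log T$. Here $c_1>0$ is absolute.*

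**Pinned gates.** With a small step, interference from other samples can hold an opposite gate against zero throughout pretraining. This interference is a sum of entries of $\mathbf H$, weighted according to the pattern. The difficulty is that the pattern itself depends discontinuously on $\mathbf H$. We remove this dependence by coupling the conditional opening probabilities of the gates.

**Lemma 4.6.** *Assume the hypotheses of Theorem 3.4 and condition on the labels. The joint law of $a$ and $(H_{ik})_{y_i=1,\,y_k=-1}$ is within $o(1)$ in total variation of a law under which these entries are i.i.d. $\mathcal N(0,1)$ and independent of $a$.*

Put $\phi_{s,k}(u)=(u+5)\,a_{s,k}(u)\,g(\hat z_k(u))$. For $i\in F_+$, define

$$Y^F_{s,i}=\sum_{k\in F_-}H_{ik}\phi_{s,k},\qquad Y^R_{s,i}=\sum_{k\in R_-}H_{ik}\phi_{s,k}.$$

**Lemma 4.7.** *Assume the hypotheses of Theorem 3.4 and fix $\alpha\in(0,0.1]$. There are $c(\alpha)>0$ and sets $I_1,I_2\subset F_+$ of size at least $c(\alpha)n$ such that:*

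1. *each $i\in I_1$ has at least $0.3m$ **pinned** gates, meaning $q^b_{s,i}\ge-3d^{-1/2}$ and $Y^F_{s,i}\le-\sqrt n$ on $[0,T]$;*
2. *each $i\in I_2$ has at least $(1-\alpha)m$ **buried** gates, meaning $q^b_{s,i}\le-\frac12\sqrt{n_r/d}\,\log T$.*

**Lemma 4.8.** *Under the same hypotheses, there are an absolute $c_2>0$ and a step $t_0$ with $\tau_{t_0}\le T/4$ such that at least $c_2n$ samples have $\pi_i^{t_0}\ge c_2$. Up to step $t_0$, all forgetting margins are $\log T+O(1)$.*

The samples in Lemma 4.8 overshoot before most samples of $I_2$ have lost more than $O(1)$ of their margin. This gives Theorem 3.4.

## 5 Conclusion

In this model, the favorable stage of GA depends on how far below zero pretraining leaves the opposite gates. Deep gates give an exact three-stage profile, shallower gates shorten the middle stage, and pinned gates can remove it. Per-sample stopping works in all three cases, because it does not need the samples to reach zero margin together.

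# Appendix

## A Limitations

Our results are asymptotic. They require a larger dimension and a weaker signal than the conditions of Anonymous (2027) do, and the constant $c_0$ is not optimized. For pairs $(h,\nu)$ outside Theorems 3.3(2) and 3.4, we prove only an upper bound on the duration. For $n_f\le n_r<n_fT^2$, we do not decide whether the short interval in Theorem 3.4(1) contains a favorable iterate. Theorem 3.5 concerns outputs on the training samples and is not a certificate of removal.

We report no experiments. The synthetic experiment of Anonymous (2027) has $d<n_f$ and $\lambda=50$. It lies outside both papers' conditions and does not conflict with our theorems.

## B Additional Related Works

**Machine unlearning.** Melamed et al. (2025) show that one ascent step of a suitable sample-dependent size unlearns a point from an approximate KKT solution. Georgiev et al. (2024) observe empirically that GA forgets different points at different speeds; Theorem 3.4 proves such an effect for identically distributed points. Mavrothalassitis et al. (2025) trace failures of ascent to dependence between the forgetting and retain sets. In our setting the two sets are independent and their signals are orthogonal. Their empirical correlations vanish as $d\to\infty$, yet the failure persists. Dolgova et al. (2026) show, for a quadratic network, that GA can take nearly as long as retraining.

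**Feature learning theory.** The decomposition (4.1) is due to Cao et al. (2022), and the persistence of open own gates to Kou et al. (2023). The scalar equation for the first stage, and the idea that the signal drives the second, come from Anonymous (2027).

Two steps in that paper's proof account for the disagreement with our results. Its Proposition G.11 keeps the opposite gates closed by an upper bound on their coefficients, whereas the corresponding bound of Kou et al. is a lower bound. Its Lemma G.15 bounds a ratio of loss derivatives with the sign of the exponent reversed. In fact a smaller margin has a larger derivative, so ascent amplifies differences between margins.

## C Preliminary Lemmas

Let $\mathbf H_F$ be the $F\times F$ block of $\mathbf H$.

**Lemma C.1.** *W.h.p. the following event $\mathcal E$ holds, for all indices and for $\boldsymbol\mu\in\{\boldsymbol\mu_f,\boldsymbol\mu_r\}$.*

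1. *$|H_{ik}|\le K$, $\;|\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle|\le K\sigma_p\|\boldsymbol\mu\|$, and $\|\mathbf H_F\|\le3\sqrt n$.*
2. *$|p^{\rm in}_{s,i}|,|q^{\rm in}_{s,i}|\le K\nu$, and $|\langle\mathbf w^{\rm in}_{j,s},\boldsymbol\mu\rangle|\le K\sigma_0\|\boldsymbol\mu\|$.*
3. *The following fractions are uniformly $\frac12+o(1)$: each label's share of $F$ and of $R$; each sample's share of initially open own gates, and of initially open opposite gates; and each filter $\mathbf w_{j,s}$'s share of initially open gates in $F_j$, and in $R_j$.*

*Proof.* The entrywise bounds follow from Gaussian and chi-square tails and a union bound. The singular values of a standard Gaussian $d\times n$ matrix lie in $\sqrt d\pm1.2\sqrt n$ w.h.p., which bounds $\|\mathbf H_F\|$. Given a noise vector, its initial gate signs are independent fair coins, and the same is true given a filter. Hoeffding's inequality and Condition 3.1(1) give part 3. ∎

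We also use three published results.

- **Wishart approximation** (Jiang & Li, 2015; Bubeck et al., 2016). If $d/N^3\to\infty$, then $\mathbf H$ is within $o(1)$ in total variation of a symmetric matrix with independent entries, $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it.
- **The net theorem** (Blumer et al., 1989). Consider a suitably measurable class of sets of VC dimension at most $k$, and $M\ge\max\{k,8/p\}$ i.i.d. points. The probability that the points miss some member of measure at least $p$ is at most $2(2eM/k)^k2^{-pM/2}$.
- **The Sudakov–Fernique inequality** (Vershynin, 2018, Chapter 7). If centered Gaussian processes satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

Unless stated otherwise, we work on $\mathcal E$ with $d$ large.

## D Signal-noise Decomposition Analysis

In a pretraining step, each noise coefficient moves by at most $h$, and the coefficient of a signal $\boldsymbol\mu$ moves by at most $hN\|\boldsymbol\mu\|^2/(\sigma_p^2d)$. By (4.1) and Lemma C.1, every filter $\mathbf w$ satisfies

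$$\Delta\langle\mathbf w,\boldsymbol\xi_i\rangle=\sum_kG_{ik}\,\Delta(\text{coefficient of }\boldsymbol\xi_k)+h\,O_K(\mathrm{SNR}\,d^{-1/2}).\tag{D.1}$$

The same bounds give

$$\Delta p_{s,i}=\Delta\rho_{s,i}+hO_K(d^{-1/2}),\quad\Delta q_{s,i}=\Delta\omega_{s,i}+hO_K(d^{-1/2}),\quad\Delta\Gamma_i=hO_K(\mathrm{SNR}).\tag{D.2}$$

In particular, $|\Delta z_i|\le h(2g_i+O_K(\chi))$. These estimates also hold in unlearning, with $h_t$ in place of $h$. Summing them over pretraining, and over unlearning up to time $3T$, yields

$$p_{s,i}=p^{\rm in}_{s,i}+\rho_{s,i}+O_K(d^{-1/2}),\quad q_{s,i}=q^{\rm in}_{s,i}+\omega_{s,i}+O_K(d^{-1/2}),\quad\Gamma_i=O_K(\mathrm{SNR}).\tag{D.3}$$

### D.1 Initial and retrained models

*Proof of Lemma 4.1.* The coefficient $\omega_{s,i}\le0$ decreases only when $q_{s,i}\ge0$, so (D.3) gives $\omega_{s,i}=O_K(e_0)$. Since $\rho_{s,i}\ge0$, it also gives $z_i=\bar\rho_i+O_K(e_0)$, where $\bar\rho_i=\frac1m\sum_s\rho_{s,i}$.

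Let $\theta_i^t$ be the fraction of own gates open at step $t$. Then $\Delta\bar\rho_i=h\theta_i^tg(z_i)$. As $U'=1/g$ and $|(\log g)'|\le1$,

$$\Delta U(\bar\rho_i)=h\theta_i^t\,(1+O_K(e_0)).$$

Hence $U(\bar\rho_i)\le T+o(1)$, and so $g_i\ge1/(2T)$. By (D.2), open own gates increase, which shows that $\theta_i^t=\theta_i(ht)$. Summing the last display and using $V'\le1$ proves the formula for $z_i$. Substitution in (4.2) proves the one for $\Delta\rho$.

Since $\theta_i\in[0.4,1]$, sample $i$ has final loss $(1+o(1))/\int_0^T\theta_i=\Theta(1/T)$.

In retraining, the normalized step is at most $2h$, and the coefficients of $\boldsymbol\mu_f$ and of $\boldsymbol\xi_i$ for $i\in F$ vanish. The argument for (D.3) therefore gives $z_i^r=O_K(\chi)$ on $F$. Each term of $\mathrm{KL}_t$ has derivative $g(z_i^t)-g(z_i^r)\in[-1,1]$ in $z_i^r$. This proves the last claim. ∎

### D.2 Unlearned model

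*Proof of Lemma 4.2.* Suppose that $g_k\ge1/(2T)$ for all $k\in F$ up to step $t$. This holds at $t=0$.

By (D.2), an open opposite gate rises by $h_t(g_i+O_K(\chi))>0$, and an open own gate falls. A closed own gate rises by at most $h_tO_K(\chi)\le\chi$.

The noise coefficients contribute $h_tO_K(\mathrm{SNR}_f\,d^{-1/2})=\lambda h_tO_K(\chi)$ to $\Delta v_{j,s}$. This gives the identity in part 3. Its sum includes a whole label class, so the average is at least $1/(5T)$. This gives the inequality in part 3. Since $\Gamma_i$ is nondecreasing in each $v_{j,s}$, part 2 follows.

Adding the contributions to the margin gives $\Delta z_i\le-h_t(\pi_ig_i-O_K(\chi))$. If $\pi_i>0$, then $\pi_i\ge1/m$, and the bound in part 1 follows.

Finally, part 2 implies $z_i^{t+1}\le\hat z_i(T)+O_K(\chi)\le\log(T+1)+o(1)$. Thus $g_i^{t+1}\ge1/(2T)$, which closes the induction. ∎

*Proof of Lemma 4.3.* By (D.3), $|p_{s,i}-\rho_{s,i}|\le E$ for some $E=O_K(\chi)$ with $E\ge\chi$. The nonincreasing coefficient $\rho_{s,i}$ takes a full step when it exceeds $E$, and it does not move when it is below $-E$. Therefore

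$$\max\{\rho^b_{s,i}-A_i^t,\,-2E\}\le\rho^t_{s,i}\le\max\{\rho^b_{s,i}-A_i^t,\,E\}.$$

Because $a_{s,i}$ is a nondecreasing indicator,

$$(\hat\rho_{s,i}(T)-A_i^t)_+=\hat\rho_{s,i}(u_i^t).\tag{D.4}$$

Together with Lemma 4.1, this proves the first half of (4.3). The second half follows because $q_{s,i}=\omega_{s,i}-\omega^b_{s,i}+O_K(\chi)$ and $\omega_{s,i}\ge\omega^b_{s,i}$. So far we have used only that the weights lie in $[0,1]$.

Since $g(\hat z_i)\ge1/(T+2)$, a step moves the clock by at most $h_t(T+2)$. If $u_i^{t+1}>0$, then $h_tg(z_i^t)=\int_{u_i^{t+1}}^{u_i^t}g(\hat z_i)$. The function $\hat z_i$ is 1-Lipschitz, so the clock's speed is

$$(1+O_K(\chi))\,\frac{1+e^{\hat z}}{1+e^{\hat z-\Omega_i^t}},\qquad\hat z=\hat z_i(u_i^t)\ge0.$$

The fraction is nondecreasing in $\hat z$. Its values at $0$ and $\infty$ give (4.4). ∎

## E Gates of the Initial Model

### E.1 Deep gates

*Proof of Lemma 4.4.* After the last step at which an opposite gate is open, its coefficient changes by at most $h$. The first claim follows from (D.2).

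Now assume $d^{-1/2}\ll D$ and $\nu^2\ll h$. Given $\boldsymbol\xi_i$, the value $q^{\rm in}_{s,i}$ has a centered Gaussian density $\varphi$. Since $\varphi$ decreases on $[0,\infty)$,

$$\sum_{t\ge1}\mathbb P\Big(\big|q^{\rm in}_{s,i}-\tfrac{th}2\big|<\tfrac h{K^2}\Big)\le\frac{2h}{K^2}\sum_{t\ge1}\varphi\big(\tfrac{th}2-\tfrac h4\big)\le\frac4{K^2}.$$

There are $Nm\le K$ opposite gates, so w.h.p. none of these events occurs. Likewise, w.h.p. every initial gate has absolute value at least $\nu/K^2$.

A closed gate drifts by a total of $O_K(d^{-1/2})=O_K(\chi D)$. So initially closed gates stay closed and end in $[-2K\nu,-\nu/(2K^2)]$. This also proves the claim about $\theta_i$.

Suppose an opposite gate is open at steps $0,\dots,t-1$. It falls at rate at least $1/(3T)$, so $(t-1)h=O_K(\nu)$. In particular it closes before pretraining ends. During these steps $z_i=O_K(\nu)$, so $g_i=\frac12+O_K(\nu)$. Hence

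$$q^t_{s,i}=q^{\rm in}_{s,i}-\tfrac{th}2+O_K(\nu^2+\nu h+d^{-1/2})=q^{\rm in}_{s,i}-\tfrac{th}2+O_K(\chi h).$$

When the gate first closes, it is therefore below $-h/(2K^2)$. The remaining drift leaves it below $-D/K^3$. ∎

### E.2 Independence of the pattern

The next proof compares two point processes through their conditional rates, in the spirit of Brown (1983). Inequality (E.2) is the discrete form of a Lipschitz property of the scalar play operator (Brokate & Sprekels, 1996).

*Proof of Lemma 4.6.* **Step 1: independent initial gates.** The gates and margins depend on $\mathbf W^{\rm in}$ only through its inner products with the vectors $\boldsymbol\xi_i/(\sigma_p\sqrt d)$ and the two unit signal vectors. Fix data satisfying Lemma C.1(1). For each filter, these products are Gaussian with covariance $\sigma_0^2(\mathbf I+\mathbf E)$, where $\mathbf E$ has entries $O_K(d^{-1/2})$. By Pinsker's inequality, we may replace this covariance by $\sigma_0^2\mathbf I$ at a total variation cost of $O_K(d^{-1/2})$. The $p^{\rm in}_{s,i}$ are then independent $\mathcal N(0,\nu^2)$ variables.

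**Step 2: opening probabilities.** Reveal the data and all the inner products other than the $p^{\rm in}_{s,i}$. Reveal each $p^{\rm in}_{s,i}$ when its gate first opens.

Write $X^t=p^t_{s,i}-p^{\rm in}_{s,i}$. A gate that has never opened has no effect on the updates. So the history at step $t$ determines every $X^{t+1}$. Given this history, the unrevealed values are independent, each conditioned on $p^{\rm in}_{s,i}<-\max_{t'\le t}X^{t'}$. Put

$$\Lambda(x)=-\log\mathbb P\big(\mathcal N(0,\nu^2)<-x\big),\qquad M^t=\max_{t'\le t}\Lambda(X^{t'}).$$

The unopened gates then open at step $t+1$ independently, each with probability $1-e^{-\Delta M^t}$.

Define a reference pattern as follows. It starts from independent fair coins and follows the same opening rule, with $X$ replaced by

$$\hat X^t=d^{-1/2}\sum_{k\ne i,\;y_k=y_i}H_{ik}\,\hat\rho_{s,k}(ht).$$

Here $\hat\rho$ is computed from the reference pattern's own past. Let $\hat M$ be the corresponding running maximum. Given the data, the law of the reference pattern depends only on the same-class entries of $\mathbf H$.

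**Step 3: the probabilities are close.** Suppose that $\mathcal E$ holds and that the two patterns have agreed so far. Consider an unopened gate. By (D.1), $X-\hat X$ has three sources: the differences $\rho-\hat\rho$, the monotone coefficients $\omega$, and the signals. By Lemma 4.1, each contributes variation $O_K(e_0d^{-1/2})$ over time. Both $X$ and $\hat X$ start at $0$ and have variation $O_K(d^{-1/2})$.

The Gaussian hazard function satisfies $0\le\Lambda'(x)\le\nu^{-1}(1+|x|/\nu)$ and $0\le\Lambda''\le\nu^{-2}$. Interpolating linearly between steps and applying the chain rule gives

$$\sum_t\big|\Delta\big(\Lambda(X^t)-\Lambda(\hat X^t)\big)\big|=O_K\Big(\frac{e_0}{\nu\sqrt d}+\frac{e_0}{\nu^2d}\Big)=O_K(\chi).\tag{E.1}$$

For the last equality, use $e_0\le3\chi$ if $\nu\sqrt d\ge1$. Otherwise use $e_0\le3\,\mathrm{SNR}\le3\chi\nu^2d$.

To pass to the running maxima, let $B^t=M^t-\Lambda(X^t)$, and define $\hat B^t$ likewise. The numbers $B^{t+1}$ and $\Delta M^t$ are the positive and negative parts of $B^t-\Delta\Lambda(X^t)$. Since $|x_+-y_+|+|x_--y_-|=|x-y|$,

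$$|B^{t+1}-\hat B^{t+1}|+|\Delta M^t-\Delta\hat M^t|\le|B^t-\hat B^t|+\big|\Delta\big(\Lambda(X^t)-\Lambda(\hat X^t)\big)\big|.\tag{E.2}$$

This telescopes. So on $\mathcal E$, the sum of $|\Delta M^t-\Delta\hat M^t|$ over unopened gates and over steps up to the first disagreement is at most a deterministic $e_1=O_K(\chi)$.

**Step 4: coupling.** Start the patterns together and couple each pair of opening decisions maximally. The conditional probability of a first disagreement at step $t+1$ is at most $\sum_{\rm gates}|\Delta M^t-\Delta\hat M^t|$, a quantity known at step $t$. Stop just before the accumulated sum would exceed $e_1$. A disagreement before this stop has probability at most $e_1$, and the stop does not occur on $\mathcal E$. The patterns therefore differ with probability at most $e_1+\mathbb P(\mathcal E^c)=o(1)$.

Finally, the Wishart approximation replaces $\mathbf H$ by a matrix with independent Gaussian entries. Its cross-class entries are independent of its same-class entries, and hence of the reference pattern. ∎

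### E.3 Pinned and buried gates

*Proof of Lemma 4.7.* **Step 1: the weights $\phi$.** We have

$$(u+5)\,g(\hat z_k(u))=\frac{u+5}{2+\int_0^u\theta_k}\cdot\Big(1+\frac{\hat z_k}{1+e^{\hat z_k}}\Big)\in[1,4].\tag{E.3}$$

Extend $\theta_k$ by the value $0.4$ on $[-5,0)$. The first factor is then the reciprocal of the running mean of a nondecreasing function. So it is monotone and lies in $[1,2.5]$. The second factor is unimodal and lies in $[1,1.3]$. Thus each $\phi_{s,k}$ has variation $O(1)$ on $[0,T]$. By Lemma C.1(3), its mean over $k\in I$ lies in $[0.4,4]$ for each $I\in\{F_-,R_-\}$.

**Step 2: Gaussian rows.** Use the law in Lemma 4.6 and condition on the pattern. Split the row $(H_{ik})_{k\in I}$ as $\beta\mathbf 1/\sqrt{|I|}+\mathbf H^\perp$. Here $\beta\sim\mathcal N(0,1)$ is independent of $\mathbf H^\perp$. Denote the two values of $\beta$ by $\beta_F$ and $\beta_R$.

Let $\boldsymbol\phi_s=(\phi_{s,k})_{k\in I}$, and let $W(u)=O(|I|)$ be the sum of the variations of its coordinates on $[0,u]$. Then

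$$\|\boldsymbol\phi_s(u)-\boldsymbol\phi_s(u')\|^2\le4|W(u)-W(u')|.$$

Compare with a Brownian motion at times $4W(u)$. The Sudakov–Fernique inequality, symmetry, and $\|\boldsymbol\phi_s(0)\|\le4\sqrt{|I|}$ give

$$\mathbb E\sup_u|\langle\mathbf H^\perp,\boldsymbol\phi_s(u)\rangle|=O(\sqrt{|I|}).$$

Apply Markov's inequality to the average over $s$. There is $L=L(\alpha)$ such that, with probability at least $1/2$, both suprema are at most $L\sqrt{|I|}$ for all but $\alpha m$ values of $s$. For these $s$, the following hold on all of $[0,T]$.

- If $\beta_F\in[-3L-6,-3L-5]$, then $-(13L+24)\sqrt{|F_-|}\le Y^F_{s,i}\le-\sqrt n$.
- If in addition $\beta_R\ge70L+120$, then $Y^F_{s,i}+Y^R_{s,i}\ge0$, because $|R_-|\ge|F_-|/4$. Put such $i$ in $I_1$.
- If instead the additional condition is $\beta_R\le-3L-5$, then $Y^F_{s,i}+Y^R_{s,i}\le-\sqrt{n_r}$. Put such $i$ in $I_2$.

Both membership probabilities are bounded below in terms of $\alpha$ only, and the rows are independent. So w.h.p. $|I_1|,|I_2|\ge c(\alpha)n$. By Lemma 4.6, the same holds under the true law.

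**Step 3: depths.** By (D.1) and Lemma 4.1, during pretraining

$$q^t_{s,i}=q^{\rm in}_{s,i}+G_{ii}\omega^t_{s,i}+d^{-1/2}\int_0^{ht}\frac{Y^F_{s,i}+Y^R_{s,i}}{u+5}\,du+o(d^{-1/2}).$$

Let $i\in I_1$. At least $0.3m$ of the values of $s$ above have $q^{\rm in}_{s,i}\ge0$. After the last step at which such a gate is open, $\omega_{s,i}$ falls by at most $h\le d^{-1/2}$, and the integral does not decrease. Hence $q^b_{s,i}\ge-3d^{-1/2}$.

Let $i\in I_2$. An open opposite gate falls at rate at least $1/(3T)$, so each gate is closed at some step with $ht\le1$. The coefficient $\omega_{s,i}$ never increases. Hence

$$q^b_{s,i}\le-\sqrt{n_r/d}\,\log\frac{T+5}6+o(d^{-1/2})\le-\tfrac12\sqrt{n_r/d}\,\log T.\qquad∎$$

## F Analysis of the Unlearning Stages

### F.1 The exact profile

We first assume only $d^{-1/2}\ll D$ and $\nu^2\ll h$. Put $x_*=\min\{K,D/(K^5\zeta)\}$. Since $d^{-1/2}/(\zeta\lambda)=1/(n\,\mathrm{SNR}_f)$, we have $x_*/\lambda\ge K^4$.

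**No opposite gate of $F$ opens while $\lambda\tau_t\le x_*$.** Suppose none has opened before step $t$, so that the $\omega$'s have not moved. Each $\gamma_{j,s}$ has moved by at most $x_*$. This contributes at most $K\zeta x_*\le D/K^4$ to any gate.

As long as all $\rho$'s lie in $[-1,T]$, (4.1) gives $p_{s,k}=\rho_{s,k}+O_K(\chi)$. Then $\rho_{s,k}$ can decrease only if it exceeds $-O_K(\chi)$, so the $\rho$'s remain in $[-1,T]$. Consequently

$$|q^t_{s,i}-q^b_{s,i}|\le D/K^4+O_K(d^{-1/2})<D/K^3.$$

By Lemma 4.4, all these gates are closed at step $t$ as well.

**First stage.** Now $\Omega_i=0$ up to time $3T$, so (4.4) gives $u_i^t=(T-\tau_t)_++O_K(\chi)$. Hence

$$z_i^t=V\big(\theta_i(T-\tau_t)_+\big)+O_K(\chi)=V\big((T-\tau_t)_+/2\big)+o(1)\qquad(\tau_t\le3T).\tag{F.1}$$

The last error is uniform because $xV'(x)\le2$ for $x\ge0$. In particular, $\tau_{\rm in}=T-2U(r)+o(1)$. The loss formula in the proof of Lemma 4.1 gives $\epsilon=(2+o(1))/T$.

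By (4.3) and Lemma 4.2(2), $\sigma(p_{s,i})=O_K(\chi)$ at all times $\tau_t\ge T$. At these times, therefore,

$$z_i\le\Gamma_i+O_K(\chi),\qquad\text{and}\qquad z_i=\Gamma_i+O_K(\chi)\ \text{ if }\lambda\tau_t\le x_*.\tag{F.2}$$

*Proof of Theorem 3.2.* Since $\zeta\ge d^{-1/2}$, the preceding analysis applies, with $x_*=K$. Equation (F.1) covers the times $\tau_t\le T$.

**Second stage.** Fix $X>0$, and consider times with $0\le\lambda(\tau_t-T)\le X$. Let

$$E^t=\max_{j,s}|v^t_{j,s}-\psi(\tau_t)|.$$

At the first of these times, $E^t=O_K(\chi)$. Since $\sigma(\psi)-\sigma(-\psi)=\psi$, (F.2) gives $|z_k-\psi|\le2E^t+O_K(\chi)$.

If $v_{j,s}\ne0$, exactly one label class contributes to the sum in Lemma 4.2(3). Thus

$$\Delta v_{j,s}=-\lambda h_t\big[\tfrac12g(\psi)+O(E^t)+o(1)\big].$$

Each $v_{j,s}$ is strictly decreasing, so it vanishes at most once. That step contributes an error $O(\chi)$. Since $\psi'=-\lambda g(\psi)/2$, summation gives

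$$E^t\le o(1)+O(1)\sum_{t'<t}\lambda h_{t'}E^{t'},$$

where the sum runs over the steps of this stage. Grönwall's inequality yields $E^t=o(1)$, and so $z_i^t=\psi(\tau_t)+o(1)$.

**Third stage.** Suppose $\lambda(\tau_t-T)\ge X$. By (F.2) and the monotonicity of $\Gamma_i$, we have $z_i^t\le V(-X/2)+o(1)$. So both $\mathsf{kl}(z_i^t)$ and $\mathsf{kl}(\psi(\tau_t))$ lie between $\mathsf{kl}(V(-X/2))-o(1)$ and $\log2$. Letting $X\to\infty$ proves uniform convergence.

Solving $\psi=-r$ gives $\lambda(\tau_{\rm out}-T)=2(1+r-e^{-r})+o(1)$. Converting times to iterations completes the proof. ∎

### F.2 The duration

*Proof of Lemma 4.5.* Let $\mathbf w=\mathbf w_{-1,1}$. For $J\subset F_+$, let $L_J=\mathrm{span}(\boldsymbol\mu_f,\boldsymbol\xi_k:k\in J)$.

**A hitting property.** We claim that w.h.p. the following holds for every $J$ with $|J|\le c_1n$, every unit vector $\mathbf e\in L_J$, and either sign. There is $i\in F_+\setminus J$ with $\langle\mathbf e,\boldsymbol\xi_i\rangle\ge\sigma_p$ and with $q^{\rm in}_{1,i}$ of that sign.

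It suffices to treat $|J|=\lfloor c_1n\rfloor$. Condition on the labels, $\mathbf w^{\rm in}$ and $(\boldsymbol\xi_k)_{k\in J}$. For each sign, the sets

$$\{\boldsymbol\xi:\langle\mathbf e,\boldsymbol\xi\rangle\ge\sigma_p,\ \pm\langle\mathbf w^{\rm in},\boldsymbol\xi\rangle>0\}$$

form a class of VC dimension at most $|J|+2$. At least $n/3$ independent noise vectors remain in $F_+\setminus J$. Apply the net theorem with $p=0.07$, and take a union bound over $J$. For small $c_1$, the probability that some set of measure at least $0.07$ is missed is $e^{-\Omega(n)}$.

W.h.p. $\|\mathbf w^{\rm in}\|\ge\sigma_0\sqrt d/2$. On $\mathcal E$, the cosine between $\mathbf e$ and $\mathbf w^{\rm in}$ is then $O_K(d^{-1/2})$. So every set above has measure $\frac12\mathbb P(\mathcal N(0,1)\ge1)+o(1)>0.07$. This proves the claim.

**Many gates open.** Let $J=\{i\in F_+:q^t_{1,i}\ge0\}$, and suppose $|J|\le c_1n$. Since open gates stay open,

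$$\mathbf w^t-\mathbf w^b=\mathbf v-\frac1{\sigma_p^2d}\sum_{k\in F_-}(\rho^b_{1,k}-\rho^t_{1,k})\boldsymbol\xi_k\qquad\text{for some }\mathbf v\in L_J.$$

Define the nondecreasing quantities

$$S=\zeta(\gamma^b_{-1,1}-\gamma^t_{-1,1})+d^{-1/2}\sum_{k\in J}(\omega^t_{1,k}-\omega^b_{1,k}),\qquad B=\max_{k\in F_-}(\rho^b_{1,k}-\rho^t_{1,k}).$$

Near-orthogonality gives $\sigma_p\|\mathbf v\|\ge S/K$, and $|\langle\mathbf v,\boldsymbol\xi_k\rangle|\le KS$ for $k\in F_-$.

If $B>0$, consider the last step at which the coefficient attaining $B$ moved. Its own gate was open then, so

$$0\le O_K(1)-B/2+KS+O_K(d^{-1/2})B.$$

Hence $B=O_K(1+S)$. Now apply the hitting property to $\mathbf v/\|\mathbf v\|$, with the sign given in the hypothesis. It provides $i\notin J$ with

$$0>q^t_{1,i}\ge-Q+S/K-O_K(d^{-1/2})(1+S).$$

So $S=O_K(Q)$. On the other hand, (4.2) and Lemma 4.2(1) give $S\ge\zeta\lambda\tau_t/(5T)$. Therefore $|J|>c_1n$ from a time $O_K(Q/(\zeta\lambda))$ on.

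By Lemma 4.2(1), each margin in $J$ then falls at rate at least $1/(4mT)$. After a further time $O_K(1)$ it stays below $-\log T$. This delay is absorbed in the bound, because $Q/(\zeta\lambda)\ge1$. ∎

*Proof of Theorem 3.3.* By Lemma 4.2(2)–(3), all forgetting margins tend to $-\infty$, and they are below $-\log T$ once $\lambda\tau_t\ge K^2$. Next apply Lemmas 4.4 and 4.5 with $Q=O_K(h+d^{-1/2})$. Together, these facts prove part 1 for any $c_0<c_1\log2$.

In part 2, the entry time follows from (F.1). The upper bound follows from part 1 if $D=h$. If $D=\nu$, use Lemma 4.5 with $Q=O_K(\nu)$ instead.

For the lower bound, Lemma 4.2(3) gives $|\Gamma_i|\le4\lambda\tau_t+O_K(\chi)$. By (F.2), $\mathrm{KL}_t=o(1)$ throughout $T\le\tau_t\le x_*/(K^2\lambda)$. The iterates in this interval span a time of at least $x_*/(2K^2\lambda)$. ∎

### F.3 Disappearance of the favorable stage

*Proof of Lemma 4.8.* Let $\kappa\le1/100$ be a small constant, and let $t_0$ be the first step with $\tau_{t_0}\ge\kappa T$. The implied constants below do not depend on $\kappa$.

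For $k\in F$ we have $|\Delta z_k|\le3h_tg_k$, and hence $|\Delta(1/g_k)|\le4h_t$. The function $1/g(\hat z_k(u))$ is 1-Lipschitz in $u$. By (E.3), both $g_k^t$ for $t\le t_0$ and $g(\hat z_k(u))$ for $u\ge(1-\kappa)T$ equal $g(\hat z_k(T))+O(\kappa/T)$. This proves the claim about the margins. It also gives

$$A_k^{t_0}=\int_{(1-\kappa)T}^Tg(\hat z_k)\,du+O(\kappa^2)=O(\kappa).$$

By (4.3) and (D.4),

$$\rho^b_{s,k}-\rho^{t_0}_{s,k}=\int_{(1-\kappa)T}^T\frac{\phi_{s,k}(u)}{u+5}\,du+O(\kappa^2).$$

Let $\mathcal P$ be the set of pinned gates from Lemma 4.7 with $\alpha=0.1$, so that $|\mathcal P|\ge0.3\,c(0.1)\,nm$. Let $\mathcal O$ be the set of opposite gates of $F_+$ that are open at $t_0$. For $(s,i)\in\mathcal P\setminus\mathcal O$, (D.1) gives

$$3>\sqrt d\,(q^{t_0}_{s,i}-q^b_{s,i})=-\int_{(1-\kappa)T}^T\frac{Y^F_{s,i}(u)}{u+5}\,du+(\mathbf H_F\mathbf e_s)_i+o(1).$$

Here $\mathbf e_s\in\mathbb R^F$ does not depend on $i$. On $F_-$, its entries are the $O(\kappa^2)$ errors above. On $F_+$, they are $\omega^{t_0}_{s,k}-\omega^b_{s,k}=O(\kappa)\mathbb 1\{(s,k)\in\mathcal O\}$.

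The first term on the right is at least $(1-o(1))\kappa\sqrt n$. Hence $|(\mathbf H_F\mathbf e_s)_i|\ge\kappa\sqrt n/2$. Square, sum over $\mathcal P\setminus\mathcal O$, and use $\|\mathbf H_F\|\le3\sqrt n$:

$$(|\mathcal P|-|\mathcal O|)\,\frac{\kappa^2n}4\le9n\sum_s\|\mathbf e_s\|^2=n\cdot O\big(\kappa^4nm+\kappa^2|\mathcal O|\big).$$

Thus $|\mathcal P|=O(\kappa^2nm+|\mathcal O|)$. For a small absolute $\kappa$, this gives $|\mathcal O|\ge2c_2nm$ with $c_2>0$ absolute. So at least $c_2n$ samples have $\pi_i^{t_0}\ge c_2$. ∎

*Proof of Theorem 3.4.* Call the samples of Lemma 4.8 *fast*.

**Part 1.** Up to step $t_0$ we have $\mathrm{KL}_t=\log2-o(1)$. Afterwards, by Lemma 4.2(1), each fast margin decreases, at rate at least $c_2g(1)/2$ once it is at most $1$. It therefore spends time $O(1)$ in $[-1,1]$.

Take $c_0<c_2\,\mathsf{kl}(1)/2$. If $\mathrm{KL}_t\le c_0$, more than half of the fast margins lie in $[-1,1]$. Any two such times share a fast sample, so they differ by $O(1)$.

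**Part 2, late times.** For a fast sample and $\tau_t\ge T/2$,

$$\Omega_i^t\ge c_2\cdot\frac T4\cdot\frac1{2T}=\frac{c_2}8.$$

By (4.4), its clock has speed at least $1-o(1)$ throughout. After time $T/2$, the speed exceeds $1$ by an absolute constant. So the clock reaches zero by time $(1-2c_3)T$, for an absolute $c_3\in(0,1/4)$.

At that point $z_i\le o(1)$ by (4.3). From then on the margin falls at rate at least $c_2/5$. Hence

$$z_i^t\le-\log T\qquad\text{for all fast }i\text{ and all }\tau_t\ge(1-c_3)T.\tag{F.3}$$

**Part 2, early times.** Choose an absolute $\alpha\in(0,0.1]$ with $\exp(8\alpha\log(4/c_3))\le1+c_3/2$. Take $I_2$ from Lemma 4.7 for this $\alpha$.

For a closed opposite gate of $i\in F_+$, (D.1) gives

$$\sqrt d\,\Delta q^t_{s,i}=h_t\big[(\mathbf H_F\mathbf d_s^t)_i+O_K(\chi)\big].$$

Here $\mathbf d_s^t\in[-1,1]^F$ lists the increments of the noise coefficients of $\mathbf w_{-1,s}$, divided by $h_t$. Put

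$$Z_{s,i}=\sum_{t:\,\tau_{t+1}\le T}h_t\,|(\mathbf H_F\mathbf d_s^t)_i|.$$

Minkowski's inequality gives $\sum_iZ_{s,i}^2\le(3nT)^2$.

Since $n_r\ge nT^2$, a buried gate can open by time $T$ only if $Z_{s,i}\ge\frac13\sqrt n\,T\log T$. So at most $81nm/\log^2T=o(nm)$ buried gates do so. Therefore all but $o(n)$ samples of $I_2$ have $\pi_i\le2\alpha$ up to time $T$. Call these samples *slow*.

While a slow clock is at least $c_3T/4$, (E.3) gives $A_i\le4\log(4/c_3)$. Hence $e^{\Omega_i}\le e^{2\alpha A_i}\le1+c_3/2$. By (4.4) and induction on $t$, for $\tau_t\le(1-c_3)T$,

$$u_i^t\ge T-(1-c_3)\big(1+c_3/2+o(1)\big)T\ge c_3T/2.$$

By (4.3),

$$z_i^t\ge V(0.2\,c_3T)-1=\log T-O(1)\qquad\text{for all slow }i\text{ and all }\tau_t\le(1-c_3)T.\tag{F.4}$$

Let $c_4=\min\{c_2,c(\alpha)/2\}$. By (F.3) and (F.4), at every iterate at least $c_4n$ samples have $|z_i|\ge\log T-O(1)$. By Lemma 4.1, $\mathrm{KL}_t\ge c_4\log2-o(1)$ uniformly in $t$.

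Any positive $c_0<\min\{c_1\log2,\ c_2\,\mathsf{kl}(1)/2,\ c_4\log2\}$ therefore works in both Theorem 3.3 and Theorem 3.4. ∎

### F.4 Per-sample stopping

*Proof of Theorem 3.5.* While sample $i$ has weight one, $A_i^t=\tau_t$. Also

$$\int_0^Tg(\hat z_i)\le2.5\,\hat z_i(T)\le2.5\log(T+1).$$

If the sample still has weight one at the first step past this time, its clock is zero. Then (4.3) gives $z_i\le O_K(\chi)<1/K$, a contradiction. So all weights are zero by time $3\log T$.

One step changes a margin by $O(\chi)$, so $z_i=1/K+O(\chi)$ when sample $i$ is dropped. Its coefficients are frozen from then on. By (D.2), its margin changes by only $O_K(\chi)$ during the remaining updates. The same argument applies to every retained sample from the start. Since $\mathsf{kl}(z)\le z^2/8$, Lemma 4.1 gives $\mathrm{KL}_t\le K^{-2}$.

For the converse, weights in $[-1,1]$ give $|\Delta z_i|\le(2+o(1))h_t$ by (D.2). All margins start at $\log T-O(1)$. Up to time $\frac13\log T$ they remain at least $(\frac13-o(1))\log T$, and so $\mathrm{KL}_t=\log2-o(1)$. ∎
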